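# On the Capacity of Multihop Virtual Full-Duplex Relay Channels with Latin-Square Interference and Erasures

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study a multihop virtual full-duplex relay channel in which a Latin square of order $q$ combines the desired symbol with the inter-relay interference, and the result is erased with probability $\epsilon$. Ideal full-duplex relays achieve $(1-\epsilon)\log q$ for every square. We show that the loss of half-duplex pairs is governed by an integer $\kappa$, which for a group is the order of the commutator subgroup. When one message is sent per slot and decoded without extra delay, two relay stages lose exactly $\epsilon\log\kappa+o(\epsilon)$. If, in addition, the square has an identity element and relays keep no memory between blocks, $K$ stages lose $(K-1)\epsilon\log\kappa+o(\epsilon)$ for fixed $K$. For every $0<\epsilon<1$, and with no restriction on delay or memory, we determine all squares that cause no loss. Finally, relays with memory lose at most $2\sqrt\epsilon\log q$ for every $K$, whereas the mixed scheme of Hong, Marić, Hui and Caire loses at least half of the full-duplex capacity as $K\to\infty$.

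**Index Terms.** Multihop relay networks, successive relaying, structured codes, Latin squares

## I. Introduction

Two half-duplex relays can imitate a full-duplex relay by taking turns, one listening while the other transmits [3]. The listening relay then suffers interference from a signal that it does not know. With one relay stage, the source can cancel this interference in advance. With $K\ge2$ stages, the transmitter of an inner hop generally does not know it either.

Hong and Caire [2] asked whether such a network can match ideal full-duplex relaying over Gaussian channels. Quantize-map-and-forward (QMF) [4], [5] comes within a gap linear in $K$, and a better choice of quantizers makes the gap logarithmic [2], [6]. For suitable gains, compute-and-forward removes the dependence on $K$ [2]. This last result relies on the interference being additive.

Hong, Marić, Hui and Caire [1] extended the model to discrete memoryless channels and analyzed a mixed scheme in which each relay performs decode-and-forward (DF) or QMF. Their extension raises a question that the Gaussian model hides: *which property of the rule combining signal and interference determines the cost of half-duplex operation?* To isolate it, we take the rule to be a Latin square and the noise to be erasures. A full-duplex relay undoes all such rules equally well.

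In this paper, we answer the question in three ways: 1) under the protocol of [1], we find the capacity to first order in $\epsilon$ for two stages, and for any fixed number of stages when relays keep no memory and the square satisfies an alignment condition; 2) for every $\epsilon$ and $K$, we determine the squares for which some code attains the full-duplex capacity; 3) we give a scheme whose loss is $O(\sqrt\epsilon)$ uniformly in $K$.

Our scheme combines computation by linear codes [7] with precoding at the source, as in distributed decode-forward [8]. Forney [9] showed that group codes over non-abelian groups have poor distance, and Zamir [10] argued that structured coding fails when operations do not commute. Those arguments concern structured codes, while our converses assume no algebraic structure in the code. Structure was shown to be necessary for a different channel in [11].

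The closest mathematical results are due to Gowers and Viola [12] and to Bhangale and Khot [13]. The former show that a product of independent high-entropy words over a non-abelian group barely changes in law when a random coordinate is conjugated. The latter show that the order of the commutator subgroup governs the approximability of satisfiable equations. Lemma 1 below is a Latin-square version of the quasirandomness estimate of [14], [13]; see also [15]. Our main new tool is Lemma 2, a sharp entropy inequality for dependent words.

## II. Network Model

Let $x\cdot s$ be a Latin square on an alphabet $Q$ of size $q\ge2$, so that any two of $x$, $s$ and $x\cdot s$ determine the third. Operations on blocks are coordinatewise. Logarithms are natural, $h_b$ is the binary entropy function, $L=\log q$, $0<\epsilon<1$ and $\rho=1-\epsilon$. A *random set of density* $p$ contains each coordinate independently with probability $p$.

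Stage $0$ is the source and stage $K+1$ is the destination. Successive relaying is assumed throughout. In *round* $t=1,\dots,N$, stage $k$ sends a block $X_k(t)\in Q^n$ during time slot $t+k$. One relay of each stage handles the odd rounds and its partner handles the even rounds. The blocks $X_k(0)$ are constants. Let
$$U_k(t)=X_{k-1}(t)\cdot X_k(t-1)\quad(1\le k\le K),\qquad U_{K+1}(t)=X_K(t).$$
Stage $k$ observes $Y_k(t)$, which is $U_k(t)$ erased on a random set $E_k(t)$ of density $\epsilon$. These erasure patterns are independent, and $\omega$ denotes all of them. A relay computes $X_k(t)$ from its own observations $Y_k(t),Y_k(t-2),\dots$. We may assume that codes are deterministic.

In the protocol of [1], the source receives a new uniform message $w_t$ of $nr_t$ nats in round $t$, where $r_t$ is $r_1$ for odd $t$ and $r_2$ for even $t$. The destination decodes $w_t$ at the end of that round. The rate $(r_1+r_2)/2$ is achievable if, for each $N$, the error probability vanishes as $n\to\infty$. We consider three capacities:

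- $C_K$ is the capacity under this protocol.
- $C_K^0$ is the capacity under this protocol with *memoryless relays*, for which $X_k(t)$ depends on $Y_k(t)$ only. The relays in [1] are of this kind.
- $C_K^*$ is the capacity when the source knows one message of $nNR$ nats from the start, decoding takes place at the end, $N\to\infty$, and $n$ is arbitrary.

The cut-set bound at the last hop gives
$$C_K^0\le C_K\le C_K^*\le C_{\rm FD}\triangleq\rho L .$$
An ideal full-duplex relay knows $X_k(t-1)$ and removes it, so full-duplex DF achieves $C_{\rm FD}$.

We will use Shearer's inequality in the following form. If $J$ is a random set of density $\rho$, independent of $(V,W)$, then
$$H(V_J|J,W)\ge\rho H(V|W).\tag{1}$$

## III. Main Results

We first identify the additive part of the interference. Let $\pi_s(x)=x\cdot s$, and let $G$ be the transitive permutation group generated by the maps $\pi_s\pi_{s'}^{-1}$. We call the orbits of its commutator subgroup $[G,G]$ *classes*. They have equal size, and $G$ permutes them as a transitive abelian group.

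Hence the classes can be identified with an abelian group $A$ on which $G$ acts by translations. Let $\chi:Q\to A$ be the class map, and fix $s_0$. Put $\alpha(x)=\chi(x\cdot s_0)$, and let $\beta(s)$ be the translation induced by $\pi_s\pi_{s_0}^{-1}$. Then
$$\chi(x\cdot s)=\alpha(x)+\beta(s).\tag{2}$$

**Definition 1.** The size of a class is denoted by $\kappa$. The square is *aligned* if $\beta=\varphi\circ\alpha+c$ for some automorphism $\varphi$ of $A$ and some $c\in A$.

The maps $\chi,\alpha,\beta$ are all $\kappa$-to-one. We have $\kappa=1$ exactly when the square becomes an abelian group table after its rows, columns and entries are relabeled separately. For a group, $\kappa$ is the order of the commutator subgroup. Every square with an identity $e$ is aligned, since $\alpha(x)+\beta(e)=\chi(x)=\alpha(e)+\beta(x)$.

**Theorem 1.** If $K\le2$ or the square is aligned, then
$$C_K^0\ge R_K\triangleq\rho\log(q/\kappa)+\rho^K\log\kappa .$$
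For every square and every $K$, the same bound holds with $\kappa$ replaced by $q$.

*Proof:* See Section III-A. ∎

**Theorem 2.** Fix the square and let $\epsilon\to0$.

(a) We have $C_2=C_{\rm FD}-\epsilon\log\kappa+o(\epsilon)$. An upper bound of the same form holds for $C_K$, uniformly in $K\ge2$.

(b) If the square is aligned, then $C_K^0=C_{\rm FD}-(K-1)\epsilon\log\kappa+o(\epsilon)$ for each fixed $K$.

*Proof:* See Section III-B. ∎

**Theorem 3.** For every $0<\epsilon<1$, we have $C_K^*=C_{\rm FD}$ if and only if one of the following holds:

- $K=1$;
- $K=2$ and $\kappa=1$;
- $K\ge3$, $\kappa=1$ and the square is aligned.

In these cases $C_K^0=C_{\rm FD}$ as well.

*Proof:* See Section III-C. ∎

**Remark 1.** The groups $\mathbb Z_6$ and $S_3$ have the same full-duplex capacity. The first causes no loss, while for the second $C_{\rm FD}-C_2=\epsilon\log3+o(\epsilon)$. The square $x+s^3$ over $\mathbb Z_5$ has $\kappa=1$ but is not aligned. It attains $C_{\rm FD}$ with two stages and cannot do so with three.

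### A. Proof of Theorem 1

One linear code protects the classes on every hop. The rest of each symbol is protected by parities that the source computes in advance, one set for each stage.

**Codebook generation:** Fix a small $\eta>0$ and a length $n'$. Take a parity-check matrix $[P\,|\,I]$ with $\lceil(\epsilon+\eta)n'\rceil$ rows, where $P$ has independent uniform entries in $\{0,\dots,q-1\}$. With probability tending to one, the erased columns are linearly independent modulo every prime dividing $q$. Fix matrices for which this probability, over the erasures alone, tends to one.

Over any abelian group of order dividing $q$, the kernel is a systematic code that corrects these patterns. Indeed, a nonzero codeword supported on the erased set would have a multiple of prime order, contradicting independence. The code is closed under addition and under applying an automorphism to all coordinates.

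Let $\Gamma\subseteq A^n$ be such a code. Put $D_0=\{1,\dots,n\}$. For $k=1,\dots,K$, let $\Gamma_k$ be such a code over $\mathbb Z_\kappa$ on the coordinates $D_{k-1}$, with information set $D_k$. Give the symbols of each class distinct *labels* in $\mathbb Z_\kappa$.

In the aligned case, subtract $c$ from $\beta$ and $\chi$, so that $\beta=\varphi\circ\alpha$. Choose permutations $\sigma_k$ of $Q$ with $\alpha\circ\sigma_k=\chi$ for $k<K$ and $\beta\circ\sigma_K=\chi$. Choose $X_k(0)$ with $\beta(X_k(0))=0$.

**Encoding:** Relay $k$ decodes the classes of $U_k(t)$ using $\Gamma$, and its labels on $D_{k-1}$ using $\Gamma_k$. It sets the other labels to zero, applies $\sigma_k$, and transmits the result.

A message is a pair $(a,b)\in\Gamma\times\mathbb Z_\kappa^{D_K}$. In the absence of earlier errors, the source knows each $s_k=X_k(t-1)$. It puts $a_1=a$ and $a_k=a_{k-1}+\beta(s_k)$. These words lie in $\Gamma$ by induction on $t$, because $\beta(X_K)=\chi(U_K)$ and, in the aligned case, $\beta(X_k)=\varphi(\chi(U_k))$ for $k<K$.

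The source then constructs words $u_k$ on $D_{k-1}$, with classes $a_k$, in decreasing order of $k$. The labels of $u_K$ are the encoding of $b$ by $\Gamma_K$. Given $u_k$, it solves
$$\sigma_{k-1}(u_{k-1})\cdot s_k=u_k\quad\text{on }D_{k-1}.$$
By (2), the solution has classes $a_{k-1}$. The source extends it to $D_{k-2}$ by encoding its labels with $\Gamma_{k-1}$. Finally, it sends the solution of $X_0(t)\cdot s_1=u_1$.

**Decoding:** By induction on $k$, the block $U_k(t)$ has classes $a_k$ and equals $u_k$ on $D_{k-1}$. Thus every relay succeeds with probability tending to one. The destination applies $\sigma_K^{-1}$ and decodes $a_K$ and $b$. It knows the $s_k$ from earlier messages and so recovers $a$. Letting $\eta\to0$ gives $R_K$.

For an arbitrary square, the same scheme works with $A$ replaced by the trivial group. ∎

### B. Proof of Theorem 2

The lower bounds follow from Theorem 1. For the converse, we show that a relay near capacity must be able to fill in almost all its erasures (Lemma 3). This requires dependence between its two incoming signals (Lemma 2), and the dependence is subtracted from the rate. In this subsection, $o(1)$ vanishes as $\epsilon\to0$, uniformly in the block length and the distributions.

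Write the complex space $L^2(Q)$, with the uniform measure, as $\mathcal F_0\oplus\mathcal F_1$, where $\mathcal F_0$ consists of the functions constant on classes and $\mathcal F_1=\mathcal F_0^\perp$. For a set $T$ of coordinates, let $\mathcal F^T\subseteq L^2(Q^n)$ be the tensor product with factor $\mathcal F_1$ on $T$ and $\mathcal F_0$ elsewhere. Let $\psi_j$ be the projection of $\psi$ onto $\bigoplus_{|T|=j}\mathcal F^T$.

**Lemma 1.** There is $\lambda\in(0,1)$, depending only on the square, such that for all $f,g,\psi\in L^2(Q^n)$ and independent uniform $x,s$,
$$|\mathbb E f(x)g(s)\psi_j(x\cdot s)|\le\lambda^j\|f\|\|g\|\|\psi\|.$$

*Proof:* Relabel $x$ so that $\pi_{s_0}$ is the identity. The $\pi_s$ then generate $G$, and the unitaries $P_s\psi=\psi\circ\pi_s$ preserve each $\mathcal F^T$. Hence the component of $\psi$ in $\mathcal F^T$ interacts only with that of $f$. By Cauchy–Schwarz over $T$, it suffices to treat a unit vector $\psi\in\mathcal F^T$ with $|T|=j$.

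On one coordinate, let $\Phi(\Psi)=\mathbb E_sP_s\Psi P_s^*$. Cauchy–Schwarz in $s$ gives
$$|\mathbb E f(x)g(s)\psi(x\cdot s)|^2\le\|f\|^2\|g\|^2\,\|\Phi^{\otimes n}(\psi\psi^*)\|_{\rm HS}.$$
The map $\Phi$ does not increase the Hilbert–Schmidt norm. By strict convexity, it preserves the norm of $\Psi$ only if $\Psi$ commutes with $G$. The orthogonal projection $\Pi$ onto such operators is the average of conjugations by $G$. Thus $\Phi^*\Phi\preceq\nu I+(1-\nu)\Pi$ for some $\nu\in(0,1)$, and
$$\|\Phi^{\otimes n}(\psi\psi^*)\|_{\rm HS}^2\le\sum_{T'\subseteq T}\nu^{j-|T'|}(1-\nu)^{|T'|}\|\Pi_{T'}(\psi\psi^*)\|_{\rm HS}^2,$$
where $\Pi_{T'}$ applies $\Pi$ to the coordinates in $T'$.

The operator $\Pi_{T'}(\psi\psi^*)$ is positive semidefinite, has trace one and range in $\mathcal F^T$, and commutes with $G^{T'}$. The space $\mathcal F_1$ has no one-dimensional subrepresentation, since its vectors would be fixed by $[G,G]$. Every nonzero eigenvalue therefore has multiplicity at least $2^{|T'|}$, and the squared norm is at most $2^{-|T'|}$. The sum is at most $((1+\nu)/2)^j$, so we may take $\lambda=((1+\nu)/2)^{1/4}$. ∎

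**Lemma 2.** Fix $B>0$. Let $X,S$ be random words in $Q^n$, let $U=X\cdot S$, and let $Y$ be $U$ erased on a random set $E$ of density $\epsilon$, independent of $(X,S,W)$. If $H(X|W)+H(S|W)\ge2nL-B\epsilon n$, then
$$I(X;S|W)+H(U|Y,W)\ge(\log\kappa-o(1))\,\epsilon n .$$

*Proof:* By Markov's inequality, the hypothesis holds given $W=w$, with $B'$ in place of $B$, with probability at least $1-B/B'$. Since $B'$ is arbitrary, we may assume that $W$ is constant.

*Step 1: Typical sets.* All quantities in the lemma are additive over independent copies. Replace $(X,S)$ by many copies and write $n$ for the new length. Terms $o(n)$ refer to the number of copies tending to infinity.

Let $\mathcal X,\mathcal S,\mathcal U$ be the weakly typical sets of $X,S,U$. Let $f,g$ be the densities of the uniform laws on $\mathcal X,\mathcal S$ with respect to the uniform law on $Q^n$. Let $\mu$ be the law of the product of independent samples from these two laws. Both $\|f\|\|g\|$ and the density of $\mu$ are at most $e^{B\epsilon n+o(n)}$.

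Call $E$ *good* for $u$ if at most $\Lambda$ words of $\mathcal U$ agree with $u$ outside $E$. Subsets of good sets are good. Each word of $\mathcal U$ has probability $e^{-H(U)+o(n)}$, and the unerased part of $U$ typically has probability $e^{-H(U_{E^c}|E)+o(n)}$. So we can choose $\Lambda=e^{H(U|Y)+o(n)}$ such that $E$ is good for $U$ with probability tending to one.

Let $\mathcal C$ consist of the $u\in\mathcal U$ for which $E$ is good with probability at least $1/2$. The event $\{X\in\mathcal X,S\in\mathcal S,U\in\mathcal C\}$ has probability tending to one, so it contains at least $e^{H(X,S)-o(n)}$ pairs. Therefore
$$\mu(\mathcal C)\ge e^{-I(X;S)-o(n)}.\tag{3}$$

*Step 2: Concentration.* Fix $\theta\in(0,1/2)$. Call $E$ *useful* for $u$ if $(1-\theta)\epsilon n\le|E|\le2\epsilon n$ and deleting at most $\theta\epsilon n$ elements makes it good.

Talagrand's inequality [16] states that $\Pr(\mathcal A)\Pr(d(\cdot,\mathcal A)\ge z)\le e^{-z^2/4}$ under a product measure, where
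$$d(y,\mathcal A)=\sup_{a\ge0,\ \|a\|_2=1}\ \min_{y'\in\mathcal A}\sum_{i:y_i\ne y'_i}a_i .$$
Let $\mathcal A$ be the family of good sets for a word $u\in\mathcal C$. If $E$ has admissible size but is not useful, then $|E\setminus E'|>\theta\epsilon n$ for every good $E'$. Equal weights on $E$ then give $d(E,\mathcal A)^2\ge\theta^2\epsilon n/2$. Adding the Chernoff bounds for $|E|$, we obtain
$$\Pr(E\text{ is not useful for }u)\le4e^{-\theta^2\epsilon n/8},\qquad u\in\mathcal C.\tag{4}$$

*Step 3: Resampling.* Draw $v\sim\mu$ and an independent random set $F$ of density $\tau$. Form $u$ by resampling each coordinate of $v$ in $F$ uniformly within its class. Let $p(\tau)=\Pr(u\in\mathcal C)$, so that $p(0)=\mu(\mathcal C)$.

Put $M=\lceil8(B+L)/\theta^2\rceil$ and $\tau_0=M\epsilon$, and take $\epsilon$ small enough that $\tau_0\le1/4$. For $\tau\ge\tau_0$, we can generate $F$ so that it contains $M$ independent random sets $E^1,\dots,E^M$ of density $\epsilon$.

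If $v$ were uniform, $u$ would be independent of these sets. By (4) and the density bound on $\mu$, the probability that $u\in\mathcal C$ and no $E^j$ is useful for $u$ is thus at most
$$e^{B\epsilon n+o(n)}\,4^Me^{-M\theta^2\epsilon n/8}\le e^{-\epsilon nL+o(n)}.$$

Next, condition on $v$ and all the sets. A set $E^j$ of admissible size has at most $e^{2\epsilon nh_b(\theta/2)}$ subsets $E'$ obtained by deleting at most $\theta\epsilon n$ elements. Given $u$ outside $E'$, its restriction to $E'$ is uniform over at least $\kappa^{(1-2\theta)\epsilon n}$ words. When $E'$ is good, at most $\Lambda$ of them give $u\in\mathcal U$. A union bound yields
$$p(\tau)\le e^{-\zeta+o(n)}\quad\text{for all }\tau\in[\tau_0,1],\tag{5}$$
where $\zeta=\epsilon n[(1-2\theta)\log\kappa-2h_b(\theta/2)]-H(U|Y)\le\epsilon nL$.

*Step 4: Extrapolation.* On one coordinate, resampling fixes $\mathcal F_0$ and multiplies $\mathcal F_1$ by $1-\tau$. Lemma 1 with $\psi=1_{\mathcal C}$ therefore gives
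$$p(\tau)=\sum_jc_j(1-\tau)^j,\qquad|c_j|\le\lambda^je^{B\epsilon n+o(n)}.$$
Truncating at degree $d=\lceil(B+L)\epsilon n/\log(1/\lambda)\rceil$ changes $p$ by at most $e^{-\epsilon nL+o(n)}$ on $[0,1]$.

By the extremal property of Chebyshev polynomials [17], a real polynomial of degree at most $d$ that is bounded by one in absolute value on $[\tau_0,1]$ has, at zero, absolute value at most
$$\Big(\frac{1+\sqrt{\tau_0}}{1-\sqrt{\tau_0}}\Big)^d\le e^{3d\sqrt{\tau_0}}.$$
Thus (5) gives $\mu(\mathcal C)\le e^{-\zeta+3d\sqrt{\tau_0}+o(n)}$. Comparing with (3) and letting the number of copies grow, we find
$$\frac{I(X;S)+H(U|Y)}{\epsilon n}\ge(1-2\theta)\log\kappa-2h_b(\theta/2)-\frac{3(B+L)\sqrt{M\epsilon}}{\log(1/\lambda)}.$$
Let $\epsilon\to0$ and then $\theta\to0$. ∎

**Lemma 3.** Fix $B>0$. Let $Y$ be a word $U\in Q^n$ erased on a random set $E$ of density $\epsilon$, and let $V$ be a function of $(Y,W)$. If $H(V|W)\ge nL-B\epsilon n$ and $I(E;U,V,W)\le B\epsilon n$, then
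$$H(U|V,W)\le2B\epsilon n,\qquad H(U|Y,W)=o(1)\,\epsilon n.$$

*Proof:* We have $H(V|U,W)=I(V;E|U,W)\le B\epsilon n$. The first claim follows from $H(U|V,W)=H(U|W)-H(V|W)+H(V|U,W)$.

Let $\hat U_i$ be the most likely value of $U_i$ given $(U^{i-1},V,W)$, and let $\Delta=\{i:\hat U_i\ne U_i\}$. Any law $P$ satisfies $1-\max P\le H(P)$, so $\mathbb E|\Delta|\le2B\epsilon n$. Apply the inequality $\mathbb E_P\,\xi\le D(P\|P')+\log\mathbb E_{P'}e^{\xi}$ to the law of $E$ given $\Delta$, with $P'$ its unconditional law. This gives
$$\log(1/\epsilon)\,\mathbb E|E\cap\Delta|\le I(E;\Delta)+\mathbb E|\Delta|\log(2-\epsilon)\le3B\epsilon n .$$
The error rate on erased coordinates, $b=\mathbb E|E\cap\Delta|/(\epsilon n)$, is therefore $o(1)$. Fano's inequality and concavity give
$$H(U|Y,W)=\sum_iH(U_i|U^{i-1},Y,V,W)\le\epsilon n\,(h_b(b)+bL).\qquad∎$$

We now apply the lemmas to a code, taking $n\to\infty$ first. Given $\omega$ and the earlier messages $w^{t-1}$, the destination's estimate of $w_t$ is a function of $X_k(t)$. Hence
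$$H(X_k(t)|w^{t-1},\omega)\ge nr_t-o(n).\tag{6}$$
In particular, $r_t\le L$. We may assume that the rate is at least $C_{\rm FD}-\epsilon L$ in (a), or $C_{\rm FD}-K\epsilon L$ in (b). Then $r_1,r_2\ge L-O(\epsilon)$, where the constants depend on $K$ only in (b).

Fix a relay stage $k$ and a round $t$. Write $X=X_{k-1}(t)$, $S=X_k(t-1)$, $U=X\cdot S$, $V=X_k(t)$ and $E=E_k(t)$. Let $\omega_{k,t}$ consist of the patterns of earlier rounds together with $E_1(t),\dots,E_{k-1}(t)$. Later stages see $V$ only on $J=E_{k+1}(t)^c$. By Fano's inequality and (1),
$$nr_t-o(n)\le I(w_t;V_J|J,w^{t-1},\omega_{k,t})\le\rho nL-\rho H(V|w^t,\omega_{k,t}).\tag{7}$$

Let $W$ be a function of $(w^{t-1},\omega_{k,t})$ such that $(Y_k(t),W)$ determines $V$. The pair $(w^t,\omega_{k,t})$ determines $(X,S,W)$ and is independent of $E$. Thus (7) gives $I(E;U,V,W)\le O(\epsilon)n$. By (6), both $H(V|W)$ and $H(X|W)$ are at least $nL-O(\epsilon)n$. Lemma 3 applies, and Lemma 2 then shows that
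$$H(S|W)\ge nL-O(\epsilon)n\quad\Longrightarrow\quad I(X;S|W)\ge(\log\kappa-o(1))\epsilon n.\tag{8}$$

*Part (a):* Take $k=2$, $t\ge2$ and $W=(w^{t-2},\omega_{2,t})$. This determines the earlier observations of the relays that handle round $t$. The premise of (8) follows from (6) for round $t-1$. Given $W$, the block $X=X_1(t)$ is a function of the unerased symbols of $Y_1(t)$, so $H(X|W)\le\rho nL$. By (6) and (8),
$$nr_t-o(n)\le H(X|S,W)\le\rho nL-(\log\kappa-o(1))\epsilon n.$$
This bounds both $r_1$ and $r_2$.

*Part (b):* Fix $t>K$ and put $s_j=X_j(t-1)$. At stage $k\ge2$, take $W=(s_2,\dots,s_{k-1},\omega_{k,t})$.

We first check the premise of (8). For memoryless relays, Lemma 3 also applies with $W$ constant, and gives $H(U_j(t')|X_j(t'))\le O(\epsilon)n$ at every stage and round. By the Latin property,
$$H\big(X_j(t'-1)\,\big|\,X_j(t'),X_{j-1}(t')\big)\le O(\epsilon)n.$$
Iterating, the blocks $X_k(t-1),\dots,X_k(t-k+1)$ have entropy $O(\epsilon)n$ given $(s_2,\dots,s_k)$. By (6), their entropy given $\omega$ is at least $(k-1)nL-O(\epsilon)n$. The same lower bound thus holds for $H(s_2,\dots,s_k|\omega)$, and the premise follows.

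Let $h_k=H(X_k(t)|s_2,\dots,s_k,\omega)$. Since $X_k(t)$ is a function of $(X_{k-1}(t),s_k,\omega)$,
$$h_k\le h_{k-1}-I(X_{k-1}(t);s_k|s_2,\dots,s_{k-1},\omega).$$
Patterns outside $\omega_{k,t}$ do not affect this mutual information, so it is the one in (8). We have $h_1\le\rho nL$, and $h_K\ge nr_t-o(n)$ by (6). Summing over $k$ completes the proof. ∎

### C. Proof of Theorem 3

Sufficiency follows from Theorem 1. For necessity, let $K\ge2$ and take codes with $N\to\infty$, vanishing error probability, and rates tending to $\rho L$. Adding an unused round if needed, assume that $N$ is even. With $m=nN/2$, the message $w$ has entropy $2\rho mL-o(m)$.

Let $J$ be an independent random set of density $\rho$. For a Latin square $\circ$, call a sequence of pairs $(X,S)$ of words in $Q^m$ *tight* if $U=X\circ S$ satisfies
$$H(X|\omega),\ H(S|\omega),\ H(U|\omega)\le\rho mL+o(m),$$
$$H(X,S|\omega)\ge2\rho mL-o(m),\qquad H(U_J|J,\omega)\ge\rho mL-o(m).$$

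**Lemma 4.** Fix $2\le k\le K$ and a parity. Let $X$ and $S$ concatenate $X_{k-1}(t)$ and $X_k(t-1)$ over the rounds of that parity. Then $(X,S)$ is tight for $x\cdot s$.

*Proof:* Let $V$ and $E$ concatenate $X_k(t)$ and $E_k(t)$ over the same rounds. Let $\mathbf X$ consist of all blocks sent by stage $k$, and let $\omega'$ consist of the patterns at earlier stages. The argument of (7), applied to the whole transmission, gives $H(\mathbf X|w)=o(m)$. Since $(w,\omega',\mathbf X)$ determines $(U,V)$,
$$I(\omega;U,V|\omega')\le H(\mathbf X|w)=o(m).\tag{9}$$

Given $\omega$, each of $X,S,V$ is a function of the symbols received by one relay, so each has conditional entropy at most $\rho mL$. The pair $(S,V)$ omits at most one block of $\mathbf X$. By Fano's inequality, $H(S,V|\omega)\ge2\rho mL-o(m)$. It follows that $H(V|\omega)\ge\rho mL-o(m)$. Since $(X,S,\omega)$ determines $V$, we also get $H(X,S|\omega)\ge2\rho mL-o(m)$.

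As $V$ is a function of $(U_{E^c},E)$,
$$H(U_{E^c}|E,\omega')\ge\rho mL-o(m),\qquad H(U_{E^c}|E,V,\omega')=o(m).\tag{10}$$
Marton's inequality [18] states that a law $P$ on $\{0,1\}^m$ can be coupled to a product law $P'$ with expected Hamming distance at most $\sqrt{mD(P\|P')/2}$. By (9), $I(E;U,V,\omega')=o(m)$. So $E^c$ can be coupled to a set $J$, independent of $(U,V,\omega')$, at expected distance $o(m)$. By Fano's inequality for each symbol, (10) also holds with $J$ in place of $E^c$.

The second relation and (1) now give $H(U|V,\omega')=o(m)$, so $H(U|\omega)\le\rho mL+o(m)$. The first relation and (9) give $H(U_J|J,\omega)\ge\rho mL-o(m)$ for an independent $J$. ∎

The next lemma uses conditionally independent copies, a device familiar from [19].

**Lemma 5.** Suppose that $(X,S)$ is tight for $\circ$ and $(X,S')$ is tight for $*$. If $x,\tilde x,s,s'$ are independent and uniform on $Q$, then $x$ is independent of $(x\circ s,\ \tilde x\circ s,\ x*s',\ \tilde x*s')$.

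*Proof:* Let $\gamma$ be the mutual information between $x$ and this tuple. Below, copies are drawn conditionally on $\omega$, and block entropies are conditioned on $\omega$ and on the random sets involved.

Put $U=X\circ S$ and $U'=X*S'$. Any two of $X,S,U$ determine the third, so their pairwise mutual informations are $o(m)$. Thus
$$H(X_J)\ge H(X_J|S)=H(U_J|S)\ge\rho mL-o(m),$$
and likewise for $S_J$. Tightness is therefore symmetric in the three words.

Fix $\rho_0<\rho$ and thin $J$ to a random set $J_0$ of density $\rho_0$. Then
$$H(U|U_{J_0}),\ H(U'|U'_{J_0})\le(\rho-\rho_0)mL+o(m).\tag{11}$$
Couple $S$ and $S'$ to be conditionally independent given $X$. Then $I(X;S,S')$, $I(X;U,U')$ and $I(S;S')$ are $o(m)$. Let $\tilde X$ be a conditionally independent copy of $X$ given $(J_0,X_{J_0},S,S')$, and put
$$T=(U,\ \tilde X\circ S,\ U',\ \tilde X*S').$$
The word $\tilde X\circ S$ has the same conditional law as $U$ and agrees with it on $J_0$. The same holds for $\tilde X*S'$ and $U'$. By (11),
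$$I(X;T)\le2(\rho-\rho_0)mL+o(m).\tag{12}$$

Let $i$ be a uniform coordinate. We claim that, given $i\notin J_0$, the law of $(X_i,\tilde X_i,S_i,S_i')$ tends to the uniform law. First,
$$H(X_J|X_{J_0},S,S')\ge(\rho-\rho_0)mL-o(m).$$
By subadditivity and Pinsker's inequality, the law of $X_i$ given $(i,\omega,J_0,X_{J_0},S,S')$ tends to the uniform law in mean total variation on $\{i\notin J_0\}$. The symbol $\tilde X_i$ is an independent draw from this law. Second, $H(S_J,S'_J)\ge2\rho mL-o(m)$, so $(S_i,S_i')$ is asymptotically uniform. It is also independent of the event $i\notin J_0$. This proves the claim.

For a fresh random set $J'$ of density $\rho$, subadditivity and the claim give
$$I(X;T)\ge H(X_{J'})-\rho mH(X_i|T_i,1_{\{i\in J_0\}})\ge\rho(1-\rho_0)m\gamma-o(m).$$
With (12), this yields $\rho(1-\rho_0)\gamma\le2(\rho-\rho_0)L$. Letting $\rho_0\uparrow\rho$ gives $\gamma=0$. ∎

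*Two stages force $\kappa=1$:* Take a tight pair $(X,S)$ at stage 2. By symmetry, $(X,X\cdot S)$ is tight for left division, where $x\backslash u$ denotes the solution $s$ of $x\cdot s=u$. By Lemma 5, every value of
$$(x\cdot s,\ \tilde x\cdot s,\ x\backslash u,\ \tilde x\backslash u)$$
that occurs for one $x$ occurs for every $x$. Neither this property nor $\kappa$ changes when rows, columns and entries are relabeled, so we may assume that the square has an identity $e$.

For $y,a,b\in Q$, the choice $x=y$, $s=a$, $\tilde x=u=y\cdot b$ gives the value $(y\cdot a,\ (y\cdot b)\cdot a,\ b,\ e)$. Realize the same value with $x=y\cdot a$. Its four entries force, in order, $s=e$, $\tilde x=(y\cdot b)\cdot a$, $u=(y\cdot a)\cdot b$ and $u=\tilde x$. Hence $\pi_a$ and $\pi_b$ commute, $G$ is abelian, and $\kappa=1$.

*Three stages force alignment:* Return to the original labels and let $K\ge3$. The concatenation of $X_2(t)$ over odd $t$ is the first member of a tight pair at stage 3. It is also the second member of a tight pair at stage 2, for the even rounds.

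Apply Lemma 5 with $x\circ s=x\cdot s$ and $x*s'=s'\cdot x$. By (2), $x$ is independent of $(\alpha(\tilde x)-\alpha(x),\ \beta(\tilde x)-\beta(x))$. Since $\kappa=1$, the map $\xi=\beta\circ\alpha^{-1}$ is a bijection of $A$, and $\xi(a+b)-\xi(a)$ does not depend on $a$. Thus $\xi-\xi(0)$ is an automorphism. ∎

## IV. Achievable Rates for Long Networks

The scheme of Theorem 1 uses up parities at each stage. Relays can replace them by decoding the messages, but this takes twice the listening time. We therefore split the messages into streams and decode only one stream at each stage.

**Corollary 1.** For an aligned square and all $K,j\ge1$, we have $C_K\ge\frac{j+1}{j+2}R_j$. Consequently,
$$C_K\ge C_{\rm FD}-2\sqrt{\epsilon\log q\log\kappa}.$$
For an arbitrary square, both bounds hold with $\kappa$ replaced by $q$.

*Proof:* Divide each slot into $j+2$ subslots, indexed modulo $j+2$, which carry $j+1$ independent streams. Stage $k$ sends a fixed symbol throughout subslot $k$. The stream reaching stage $k$ in subslot $k$ is *moved* to subslot $k-1$, and the others keep their subslots.

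The stages that move a given stream cut the network into segments, each with at most $j$ inner stages. On each segment, use the scheme of Theorem 1 at a rate below $R_j$. Use a plain erasure code if the segment has no inner stage.

It remains to check that a moving stage can be the destination of one segment and the source of the next. Its listening relay hears the incoming stream in subslot $k$ and its partner's transmission in subslot $k-1$, each combined only with a fixed symbol.

Suppose that in round $t$ this relay knows the stream's messages $w^{t-2}$. It then knows the word $s_1$ that its partner used as a source in round $t-1$. Multiplying by $s_1$ gives an erased copy of that round's word $u_1$, from which it recovers $w_{t-1}$. For a plain erasure code, it decodes $w_{t-1}$ directly. It now decodes $w_t$ as a destination and has all the messages needed to act as a source. The first bound follows by induction.

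The gap to $C_{\rm FD}$ is at most $L/(j+2)+(j-1)\epsilon\log\kappa$. Take $j=\lceil\sqrt{L/(\epsilon\log\kappa)}\rceil$, or let $j\to\infty$ if $\kappa=1$. ∎

For comparison, let $R_K^{\rm mix}$ be the supremum of $(r_1+r_2)/2$ over the regions of [1, Theorems 1 and 2] for this channel.

**Proposition 1.** For every square and every $0<\epsilon<1$, we have $\limsup_{K\to\infty}R_K^{\rm mix}\le C_{\rm FD}/2$.

*Proof:* Consider a relay with desired input $X$, independent interference $S$ and output $Y$. In [1], a DF relay leaves the rate of its path unchanged. A QMF relay with quantizer output $\hat Y$ has incoming rate at most $I(X;\hat Y|S)$ and outgoing rate $I(X;\hat Y|S)+I(Y;\hat Y|X,S)$. No rate exceeds $\rho L$.

Suppose that $(r_1+r_2)/2\ge\rho L/2+\delta$ with $\delta>0$, so that $r_1,r_2\ge2\delta$. At a QMF relay, let $\bar d$ be the mean total variation distance between the laws of $\hat Y$ given $Y=X\cdot S$ and given an erasure. We can couple $\hat Y$ to a variable independent of $(X,S)$ so that they differ with probability $b\le\bar d$. Then
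$$2\delta\le I(X;\hat Y|S)\le h_b(b)+bL,$$
so $\bar d$ is bounded away from zero. Pinsker's inequality gives $I(Y;\hat Y|X,S)\ge2\rho\epsilon\bar d^{\,2}$. Each QMF relay thus raises its path's rate by a fixed amount, and the number of QMF relays is bounded independently of $K$.

For large $K$, some stage therefore has two DF relays. Let $Z$ be the rate-splitting variable of $S$ at that stage. Both regions imply $r_1+r_2\le I(X,Z;Y)+I'$, where $I'$ is the information about $S$ delivered over the next hop given $Z$ and independent side information. Since $I(X,Z;Y)\le\rho(L-H(S|Z))$ and $I'\le\rho H(S|Z)$, we obtain $r_1+r_2\le\rho L$, a contradiction. ∎

For example, take the group $S_3$ and $\epsilon=0.01$, so that $C_{\rm FD}\approx2.56$ bits. The limiting rate of the mixed scheme is at most $1.28$ bits. Corollary 1 with $j=12$ gives more than $2.22$ bits for every $K$.

## V. Conclusion

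For Latin-square interference with erasures, we determined exactly when successive relaying attains the full-duplex capacity. Under the protocol of [1], we also showed that two stages lose $\log\kappa$ per erasure, to first order in $\epsilon$.

Several quantities remain open. For aligned squares with $\kappa>1$ and relays with memory, our results place the first-order loss of $K\ge3$ stages between $\epsilon\log\kappa$ and $(K-1)\epsilon\log\kappa$. They place the limiting loss as $K\to\infty$ between the orders $\epsilon$ and $\sqrt\epsilon$. We have also not determined the first-order loss when the decoding deadline is removed.
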